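# Simultaneous Load Flattening at All Transformers of a Radial Grid: Tight Bounds for PHEV Charging

Claude

*Autonomous unpublished manuscript*

***Abstract*—The charging of plug-in hybrid electric vehicles (PHEVs) can be scheduled to flatten the load of one transformer, but transformers at different levels of a grid ask for different schedules. We determine the size of this conflict. We consider a radial grid with additive, nonnegative loads known in advance, where each PHEV has one charging window and a power limit. Over $N$ time slots, a single schedule keeps every transformer, in every slot, within a factor $O(\sqrt{\log N})$ of the flattest curve that it could obtain alone, however large the grid is. This order is optimal in the worst case, even for peak loads. If every power limit is at least twice the average power that the vehicle needs, the optimal order drops to $\log\log N$. For each fixed grid and unrestricted horizon, the optimal order is the logarithm of the Strahler number, and a decentralized algorithm built from single-transformer water filling attains it. If all PHEVs arrive together, a factor $1+e$ is achieved without communication.**

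***Index Terms*—Demand-side management (DSM), maximum flow, plug-in hybrid electric vehicle (PHEV), radial network, water filling, worst-case analysis.**

## I. Introduction

UNCONTROLLED charging of plug-in hybrid electric vehicles (PHEVs) can overload a distribution grid. Demand-side management (DSM) counters this by moving the charging into the valleys of the load curve. However, a vehicle draws its power through a low-voltage transformer (LVT), a high-voltage transformer (HVT), and the equipment between them. A valley for one of these may be a peak for another.

DSM for a single transformer is well understood. Mou *et al.* [1] compute the flattest load curve by sequential water filling when all PHEVs start together. Reference [2] gives an iterative decentralized protocol, and [3] gives an exact algorithm for arbitrary windows and power limits. The authors of [1], following [4], observe that the HVT and the LVTs may be unable to have their flattest curves at the same time, and they restrict their study to LVTs. References [5]–[7] optimize a network-wide objective with network constraints or transformer costs. This leaves open how much each transformer must give up relative to its own optimum.

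One partial answer is known. If every vehicle charges at its average power, then for fixed $\alpha>1$ the sum of the $\alpha$th powers of the load is within a factor $2^{\alpha-1}\alpha^\alpha$ of optimal [3], [8], and this applies to every transformer at once. The peak of that schedule can be too high by a factor of order $\log N$, where $N$ is the number of time slots.

In this paper, we study the *price* $\rho$, the least factor such that one schedule keeps every load curve below $\rho$ times the flattest curve of that transformer in every slot. The price is a safety margin for planning: if each transformer, studied alone, can carry $\rho$ times its flattest curve, then the whole grid can be operated. We assume that the data are known in advance, that loads are nonnegative and add without losses, and that each PHEV has one window. Table I lists the results. All lower bounds hold even if only peaks are compared. To our knowledge, no tight bounds on the price were known.

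**TABLE I. Worst-Case Price in Radial Grids**

| Setting | Upper bound | Lower bound |
|---|---|---|
| $N$ slots, any grid | $O(\sqrt{\log N})$ | $\Omega(\sqrt{\log N})$ |
| Same, power limits at least twice the average power | $O(\log\log N)$ | $\Omega(\log\log N)$ |
| Each grid of Strahler number $h$, any horizon | $17+16\ln 2h$ | $\frac14\ln h-1$ |
| $d$ levels, windows nested or disjoint, peaks only | $(1+o(1))\ln d$ | $\ln d-1$ |
| All PHEVs arrive at time 0 | $1+e$ | – |

The main result is the first row. The bound does not depend on the numbers of vehicles, transformers, or levels. The second row shows that tight power limits change the order of the answer.

Several tools come from earlier work. The flow formulation goes back to Horn [9], and the profile in Theorem 1 adapts the factor-$e$ rule of [10]. Lemma 3 is a weighted form of the critical-pair bound of Chen, Megow, and Schewior [11], who also divide laxity into budgets. Doubly exponential classes of jobs appear in [12], and Lemma 4 uses an iteration of John–Nirenberg type [13]. The lower bounds are inspired by Carleson's example [14], in which a packing condition holds on every rectangle but fails on a union of rectangles; see also [15], [16].

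Section II introduces the model and the problem. Section III proves the upper bounds, and Section IV gives the matching examples. Section V concludes the paper.

## II. Preliminaries and Problem Formulation

This section describes the loads and the grid, defines the price, and records two facts about flows and water levels.

### A. Model of PHEV Charging

There are $N\ge4$ slots. Slot $k\in\{0,\dots,N-1\}$ is identified with the interval $[k,k+1)$, and $|S|$ denotes the length of a set $S$ of times. *Load* $i$ has a window $I_i$ of consecutive slots, an energy need $b_i>0$, and a maximum power $\bar p_i\ge b_i/|I_i|$. A *schedule* assigns powers $p_i(k)$ that vanish outside $I_i$ and satisfy
$$0\le p_i(k)\le\bar p_i,\qquad \sum_k p_i(k)=b_i .$$
The *average power* and the *laxity* of the load are
$$a_i=b_i/|I_i|\le \bar p_i,\qquad \ell_i=|I_i|-b_i/\bar p_i .$$
The load is *loose* if $\bar p_i\ge2a_i$, that is, $\ell_i\ge|I_i|/2$. NonPHEV demand is represented by loose loads with one-slot windows. A family of windows is *laminar* if any two are nested or disjoint.

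For any measurable set $S$ of times, every schedule delivers to load $i$ during $S$ at least the *forced energy*
$$g_i(S)=\bar p_i\,(|S\cap I_i|-\ell_i)^+=(b_i-\bar p_i|I_i\setminus S|)^+ . \tag{1}$$
A set $G$ of loads is *$\lambda$-feasible* if it has a schedule with total power at most $\lambda$ in every slot. In that case
$$\sum_{i\in G}g_i(S)\le\lambda|S| . \tag{2}$$

### B. Problem Formulation

The grid is a rooted tree whose nodes are called transformers. Each load is attached to a node, and $F_v$ is the set of loads attached to $v$ or its descendants. A schedule produces the curves $L_v(k)=\sum_{i\in F_v}p_i(k)$.

The *flattest curve* $L_v^\star$ is the unique curve that minimizes $\sum_kL_v(k)^2$ over the schedules of $F_v$. Since the total energy is fixed, this is the objective of [1]. Write $c_v=\max_kL_v^\star(k)$.

*Definition 1:* The *price* $\rho$ of an instance is the least number for which some schedule satisfies
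$$L_v(k)\le\rho\,L_v^\star(k)\quad\text{for all } v \text{ and } k .$$
The *peak price* $\hat\rho\le\rho$ is defined in the same way with $c_v$ in place of $L_v^\star(k)$.

A *cut* is a family $(S_v)$ of sets of slots such that $S_u\cap S_v=\emptyset$ whenever $u$ is a proper ancestor of $v$. For a cut, let $U_i=\bigcup_{v:\,i\in F_v}S_v$.

*Lemma 1:* Given capacities $w_v(k)\ge0$, a schedule with $L_v(k)\le w_v(k)$ for all $v,k$ exists if and only if every cut satisfies
$$\sum_i g_i(U_i)\le\sum_v\sum_{k\in S_v}w_v(k). \tag{3}$$

*Proof:* Necessity follows from (1). For sufficiency, join a source to each load $i$ by an arc of capacity $b_i$. If $i$ is attached to $v$, join it to $(v,k)$ with capacity $\bar p_i$ for each $k\in I_i$. Join $(v,k)$ to $(u,k)$, where $u$ is the parent of $v$, with capacity $w_v(k)$. For the root, this arc goes to the sink. Schedules are the flows of value $\sum_ib_i$.

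Take a minimal set of arcs separating source from sink, and let $S_v$ contain the slots $k$ for which the arc leaving $(v,k)$ is taken. By minimality, $(S_v)$ is a cut. For each $i$, the set also contains the source arc of $i$ or all arcs from $i$ to slots in $I_i\setminus U_i$. These arcs have capacity at least $b_i-g_i(U_i)$. By (3), the total capacity is at least $\sum_ib_i$, and the max-flow min-cut theorem applies. ■

For one transformer, Lemma 1 says that $G$ is $\lambda$-feasible if (2) holds for all sets of slots.

### C. Water Filling

Fix a schedule $p^v$ of $F_v$ that produces $L_v^\star$. The *water level* of $i\in F_v$ is
$$\alpha_i^v=\max\{L_v^\star(k):p_i^v(k)>0\}>0 .$$
For $\lambda\ge0$, let $F_v(\lambda)=\{i\in F_v:\alpha_i^v\le\lambda\}$.

*Lemma 2:* The following properties hold.

1) If $\lambda=L_v^\star(k)$, every $i\in F_v\setminus F_v(\lambda)$ with $k\in I_i$ has $p_i^v(k)=\bar p_i$. Hence these maximum powers sum to at most $\lambda$.
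2) No schedule of $F_v$ has a peak below $c_v$.
3) If $G\subseteq F_v$ is $\lambda$-feasible, so is $G\cup F_v(\lambda)$. In particular, $F_v(\lambda)$ is $\lambda$-feasible.

*Proof:* If Property 1 failed, moving a little energy of $i$ from a slot of level $\alpha_i^v$ to slot $k$ would reduce $\sum_kL_v(k)^2$.

Let $H=\{k:L_v^\star(k)>\lambda\}$, and write $p_i^v(S)=\sum_{k\in S}p_i^v(k)$. A load in $F_v(\lambda)$ draws nothing in $H$. Any other load draws full power on $I_i\setminus H$. In both cases $p_i^v(H)=g_i(H)$. Taking $\lambda$ just below $c_v$ gives Property 2.

Since $g_i(S)$ is a convex function of $|S\cap I_i|$, every set $S$ of slots satisfies
$$g_i(S)\le g_i(S\cap H)+g_i(S\cup H)-g_i(H)\le g_i(S\cap H)+p_i^v(S\setminus H).$$
Sum over $G\cup F_v(\lambda)$. The first term on the right vanishes on $F_v(\lambda)$, so its sum is at most $\lambda|S\cap H|$. The second sums to at most $\lambda|S\setminus H|$. Lemma 1 gives Property 3. ■

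## III. Main Results

We begin with a common arrival time. We then give a decentralized algorithm for arbitrary windows, and finally a bound that holds for grids of any size.

### A. Common Arrival Time

*Theorem 1:* If every PHEV window has the form $[0,K_i)$, then $\rho\le1+e$. Each charger can compute its powers from its own data.

*Proof:* For $0<t<K_i$, put
$$x_i(t)=\min\{\bar p_i,\ g_i([0,et))/t\}.$$
We first show that $\int x_i\ge b_i$. Let $\tau=b_i/\bar p_i=K_i-\ell_i$. If $K_i\ge e\tau$, then $x_i(t)=b_i/t$ on $[K_i/e,K_i)$, which supplies $b_i$. Otherwise $\ell_i<(e-1)\tau$. Then $x_i=\bar p_i$ on $[\ell_i/(e-1),\tau]$ and $x_i(t)=b_i/t$ on $[\tau,K_i)$, so
$$\int x_i\ \ge\ \bar p_i\Big(\tau-\frac{\ell_i}{e-1}+\tau\ln\Big(1+\frac{\ell_i}{\tau}\Big)\Big)\ \ge\ b_i .$$
Here we used $\ln(1+y)\ge y/(e-1)$ on $[0,e-1]$. Average $x_i$ over each slot and scale it down to energy $b_i$.

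Fix $v$ and $k$, and let $\lambda=L_v^\star(k)$. By (2), the PHEVs in $F_v(\lambda)$ draw at most $e\lambda$ in slot $k$. By Property 1, the other PHEVs and the nonPHEV loads draw no more than they do in $p^v$, hence at most $\lambda$. ■

### B. Water Filling for Multiple Transformers

For arbitrary windows, each PHEV divides its laxity among the transformers above it. Transformers along an essentially unbranched part of the grid can use the same portion.

*Definition 2:* A leaf has *order* 1. Any other node has the largest order of its children, increased by one if at least two children have that order. The *Strahler number* $h$ is the order of the root. A *chain* is a maximal connected set of nodes of equal order.

Each chain is a downward path, and each load is served by at most $h$ chains. A grid with $m$ leaves has $h\le1+\log_2m$.

For $0<\delta<1/h$, the *stiff copy* of load $i$ has window $I_i$, maximum power
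$$r_i=\frac{b_i}{|I_i|-h\delta\ell_i}\le\min\Big\{\bar p_i,\ \frac{a_i}{1-h\delta}\Big\}, \tag{4}$$
and energy need $r_i(|I_i|-\delta\ell_i)$. Its laxity is $\delta\ell_i$.

---
**Algorithm 1** Water Filling for Multiple Transformers

**Input:** the grid, the loads, and $\delta=1/(2h)$
**Output:** a schedule $p$

1. Every transformer $v$ computes $p^v$ and sends $\alpha_i^v$ to each $i\in F_v$.
2. For each chain $\Pi$ serving it, load $i$ joins the group $(\Pi,m)$, where the integer $m$ satisfies $2^{m-1}<\min\{\alpha_i^v:v\in\Pi,\ i\in F_v\}\le2^m$.
3. Every group, on its own, computes a flattest schedule $y_i^\Pi$ of the stiff copies of its members.
4. Load $i$ takes $y_i(k)=\min_\Pi y_i^\Pi(k)$ and scales it down to energy $b_i$, which gives $p_i$.
---

Steps 1 and 3 consist of independent single-transformer problems, which can be solved exactly by [3]. There is no iteration between transformers.

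*Theorem 2:* In every radial grid of Strahler number $h$, Algorithm 1 returns a schedule with
$$L_v(k)\le(17+16\ln2h)\,L_v^\star(k)\quad\text{for all } v \text{ and } k .$$

The proof needs the following lemma, in which $\Gamma=2(1+\ln(1/\delta))$.

*Lemma 3:* If $G$ is $\lambda$-feasible and $0<\delta<1$, every set $S$ of slots satisfies
$$\sum_{i\in G}a_i\,(|S\cap I_i|-\delta\ell_i)^+\le\Gamma\lambda|S| .$$
If the windows are laminar, $\Gamma$ can be replaced by $\Gamma/2$.

*Proof:* For $0<\theta<1$, we construct a set $O_\theta$ such that
$$|O_\theta|\le2|S|/\theta,\qquad |O_\theta\cap I|\ge\min\{|I|,\ |S\cap I|/\theta\} \tag{5}$$
for every window $I$. Let $O_\theta$ be the union of the open real intervals $J$ with $|S\cap J|>\theta|J|$. A compact subset of $O_\theta$ is covered by finitely many of them, with no point in more than two. This gives the first inequality.

For the second, take $I$ open and suppose $I\not\subseteq O_\theta$. Each component $J$ of $O_\theta\cap I$ has an endpoint outside $O_\theta$. Thus $|S\cap J|\le\theta|J|$, since otherwise a slight enlargement of $J$ would put that endpoint in $O_\theta$. Now sum over the components, noting that $O_\theta$ contains the interior of $S$.

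For laminar windows, build $O_\theta$ differently. Visit the windows by increasing length, and add points in each window $I$ until $|O_\theta\cap I|=\min\{|I|,|S\cap I|/\theta\}$. The amounts already placed in its maximal subwindows do not exceed this target. Hence (5) holds with $|O_\theta|\le|S|/\theta$.

Put $s_i=|S\cap I_i|$ and $\theta'=\max\{\theta,\delta\}$. By (2) and (5),
$$\sum_{i\in G}\bar p_i\big(\min\{|I_i|,s_i/\theta'\}-\ell_i\big)^+\le2\lambda|S|/\theta' .$$
Integrate over $\theta\in(0,1)$. The right side gives $\Gamma\lambda|S|$. If $s_i\ge\delta|I_i|$, the $i$th term equals $b_i$ for $\theta<s_i/|I_i|$, so its integral is at least $a_is_i$. Otherwise, the range $\theta<\delta$ contributes $\bar p_i(s_i-\delta\ell_i)^+$. Both values are at least $a_i(s_i-\delta\ell_i)^+$. ■

*Proof of Theorem 2:* On $I_i$ we have $r_i-y_i\le\sum_\Pi(r_i-y_i^\Pi)$. There are at most $h$ terms, and each sums to $r_i\delta\ell_i$ over the window. So $y_i$ supplies at least $r_i(|I_i|-h\delta\ell_i)=b_i$. By (4), the output is a schedule.

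Group $(\Pi,m)$ is contained in $\bigcup_{v\in\Pi}F_v(2^m)$. This set is $2^m$-feasible, by Property 3 applied from the bottom of $\Pi$ to its top. By (4) and Lemmas 1 and 3, the stiff copies of the group are $2\Gamma\cdot2^m$-feasible. By Property 2, their flattest schedule respects this bound.

Fix $v\in\Pi$ and $k$, and let $\lambda=L_v^\star(k)$. The loads in $F_v\setminus F_v(\lambda)$ draw at most $\lambda$ in slot $k$, by Property 1. Those in $F_v(\lambda)$ belong to groups with $2^m<2\lambda$, and these values of $2^m$ sum to at most $4\lambda$. Hence $L_v(k)\le(1+8\Gamma)\lambda$, which is the claim. ■

*Corollary 1:* In a grid with $d\ge3$ levels, $\hat\rho\le2\ln d+O(\ln\ln d)$. For laminar windows, $\hat\rho\le\ln d+O(\ln\ln d)$.

*Proof:* Replace $h$ by $d$, take $\delta=1/(d\ln d)$, and let each $F_v$ form one group. The same argument gives $L_v\le\Gamma c_v/(1-d\delta)$, or half of this for laminar windows. ■

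*Remark 1:* For small $d\ge2$, a better bound is $\hat\rho\le2d$, or $\hat\rho\le d$ for laminar windows. Indeed, in any cut some $v$ serving $i$ has $|S_v\cap I_i|\ge|U_i\cap I_i|/d$. The set $O_{1/d}$ built from this $S_v$ then has $g_i(O_{1/d})\ge g_i(U_i)$, and (2) and (5) give (3). Thus, for one HVT and its LVTs with a common arrival time, all peaks can be kept within a factor 2 of their own optima.

### C. Grids of Arbitrary Size

*Theorem 3:* Every radial instance with $N$ slots has $\rho=O(\sqrt{\log N})$. If all loads are loose, then $\rho=O(\log\log N)$. The implied constants are absolute.

We verify (3), so the schedule can be found by one centralized maximum-flow computation once the curves $L_v^\star$ are known. Fix a cut and put
$$M=\log_2N,\qquad C=\sum_v\sum_{k\in S_v}L_v^\star(k),\qquad s_i=|U_i\cap I_i| .$$
By convexity, $g_i(U_i)\le a_is_i$, and $g_i(U_i)=0$ unless $s_i>\ell_i$. Divide the loads with $s_i>\ell_i$ into *classes* $\kappa=1,2,4,\dots$, where class $\kappa$ is defined by
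$$2^{1-2\kappa}<s_i/|I_i|\le2^{1-\kappa}. \tag{6}$$
Only $\kappa\le M+1$ occurs. Let $W_\kappa$ be the sum of $a_is_i$ over class $\kappa$.

A class with large $\kappa$ has little laxity, so few of its loads can overlap. A class with small $\kappa$ has a substantial part of each window in the cut, so we can discard its most congested loads. The next lemma quantifies both effects.

*Lemma 4:* For every $\kappa$, $W_\kappa=O(1+M/\kappa)\,C$. For $\kappa\le\sqrt M$,
$$W_\kappa=O\big(\kappa(1+\ln(M/\kappa^2))\big)\,C .$$

*Proof:* *Step 1 (bands and cells).* Assign load $i$ of class $\kappa$ to the *band* $\beta=\lfloor(\log_2|I_i|)/\kappa\rfloor$. There are $B=\lfloor M/\kappa\rfloor+1$ bands, numbered from 0. With $T_\beta=2^{\beta\kappa+1}$, a load of band $\beta$ satisfies
$$T_\beta/2\le|I_i|<T_{\beta+1}/2,\qquad \ell_i<T_\beta . \tag{7}$$
The last inequality follows from $\ell_i<s_i$ and (6).

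Choose an integer $\tau$ uniformly from $[0,T_B)$. The *cells* of band $\beta$ are the intervals $[\tau+mT_\beta,\tau+(m+1)T_\beta)$, $m\in\mathbb Z$. These partitions are nested. By (7), a window of band $\beta$ lies in one cell of band $\beta+1$ with probability at least $1/2$. We can therefore fix $\tau$ so that the set $G$ of loads of the class with this property satisfies
$$W:=\sum_{i\in G}a_is_i\ge W_\kappa/2 .$$
From now on, only cells of bands $0,\dots,B-1$ are used. A cell is *above* $j\in G$ if it contains $I_j$ and its band is higher than that of $j$.

*Step 2 (shares).* A *state* is a pair $\omega=(v,\lambda)$, where $\lambda$ is a positive value of $L_v^\star$. It *contains* the loads of $F_v(\lambda)$. For a cell $Q$, define the *share*
$$\sigma(\omega,Q)=\frac1\lambda\sum a_i ,$$
summed over the loads $i\in G\cap F_v(\lambda)$ that are in the band of $Q$ and whose windows meet $Q$.

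Every share is at most 10. To see this, let $Q^+$ be the interval concentric with $Q$ of length $5|Q|$. If a window counted in the share lies in $Q^+$, then $g_i(Q^+)=b_i\ge a_i|Q|/2$. Otherwise it meets $Q^+$ in length at least $2|Q|$, and (7) gives $g_i(Q^+)\ge a_i|Q|$. Now apply (2) to $F_v(\lambda)$ and $Q^+$.

The sets of the cut are disjoint along each route to the root. Hence, for any $G'\subseteq G$,
$$\sum_{i\in G'}a_is_i=\sum_v\sum_{k\in S_v}\ \sum_{i\in G'\cap F_v:\ k\in I_i}a_i . \tag{8}$$
Consider the innermost sum, with $\lambda=L_v^\star(k)$. Loads outside $F_v(\lambda)$ contribute at most $\lambda$, by Property 1. The others contribute at most $10\lambda$ per band. Thus $W\le(1+10B)C$, which proves the first claim.

*Step 3 (congestion).* Now let $\kappa\le\sqrt M$ and $\varepsilon=\kappa^2/M$. Then $\varepsilon\le1$ and $\varepsilon B\le2\kappa$. Put $\sigma'=\sigma$ where $\sigma\ge\varepsilon$, and $\sigma'=0$ elsewhere. For $j\in G$ and $x\ge0$, define
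$$D_j=\max_{\omega\text{ containing }j}\ \sum_{Q\text{ above }j}\sigma'(\omega,Q),\qquad E(x)=\sum_{j\in G:\ D_j\ge x}b_j .$$
With $R=5(1+\ln(10/\varepsilon))$, we claim that
$$E(x+10+2R)\le E(x)/2 . \tag{9}$$

Fix $x$. Call a state $\omega$ *deep at* $Q$ if $\sum_{Q'\supsetneq Q}\sigma'(\omega,Q')\ge x$. For $Q$ above $j$, let $y_j(Q)$ be the largest $\sigma'(\omega,Q)$ over states that contain $j$ and are deep at $Q$. If there is no such state, let $y_j(Q)=0$.

Fix $Q$ as well. Let $n_v$ be the sum of $a_i$ over the loads $i\in G\cap F_v$ that are in the band of $Q$, meet $Q$, and have $D_i\ge x$. For a load counted in $\sigma(\omega,Q)$, the cells above it are exactly the cells strictly containing $Q$. So if $\omega=(v,\lambda)$ is deep at $Q$, every such load has $D_i\ge x$, and
$$\lambda\,\sigma(\omega,Q)\le n_v .$$
Consequently, for $y>0$, every $j$ with $y_j(Q)\ge y$ belongs to $\bigcup_vF_v(n_v/y)$.

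This union is $(n_{\rm root}/y)$-feasible. Indeed, suppose that for each child $u$ of $v$, the union over the subtree of $u$ is $(n_u/y)$-feasible. Since $\sum_un_u\le n_v$, these sets are together $(n_v/y)$-feasible. Property 3 lets us add $F_v(n_v/y)$, which completes the induction.

The loads $j$ in question have their windows inside $Q$. Therefore
$$\sum_{j:\ y_j(Q)\ge y}b_j\le|Q|\,n_{\rm root}/y .$$
Each $y_j(Q)$ is zero or lies in $[\varepsilon,10]$. Integration over $y$ gives
$$\sum_jb_jy_j(Q)\le(1+\ln(10/\varepsilon))\,|Q|\,n_{\rm root}.$$
By (7), the cells of its own band that meet $I_i$ have total length at most $5|I_i|$. Summing over all $Q$, we obtain
$$\sum_{j\in G}b_j\sum_{Q\text{ above }j}y_j(Q)\le R\,E(x). \tag{10}$$

For a given $j$, take a state attaining $D_j$, and list the cells above $j$ from the largest to the smallest. The cells at which this state is not deep form an initial segment. Their values of $\sigma'$ sum to at most $x+10$. The inner sum in (10) is therefore at least $D_j-x-10$, and (9) follows.

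*Step 4 (discarding congested loads).* Let $X=2\kappa(10+2R)$. By (6), $E(0)\le2^{2\kappa-1}W$. Applying (9) $2\kappa$ times gives $E(X)\le W/2$. Since $a_js_j\le b_j$, the set $G'=\{j\in G:D_j<X\}$ satisfies $\sum_{i\in G'}a_is_i\ge W/2$.

Apply (8) to $G'$. Fix $v$ and $k$, and let $\lambda=L_v^\star(k)$. Among the loads of $G'\cap F_v(\lambda)$ whose windows contain $k$, choose $j$ in the lowest band, if there is any. That band contributes at most $10\lambda$ to the innermost sum. The higher bands contribute at most $(D_j+\varepsilon B)\lambda$. Loads outside $F_v(\lambda)$ contribute at most $\lambda$. Hence
$$W/2\le(11+X+2\kappa)\,C ,$$
which proves the second claim. ■

*Proof of Theorem 3:* Sum the second bound of Lemma 4 over the powers of two $\kappa\le\sqrt M$, and the first over those with $\sqrt M<\kappa\le M+1$. Both sums are $O(\sqrt M)\,C$. Thus $\sum_ig_i(U_i)=O(\sqrt M)\,C$ for every cut, and Lemma 1 gives the first statement.

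A loose load with $s_i>\ell_i$ has $s_i>|I_i|/2$. So if all loads are loose, only class 1 occurs, and Lemma 4 gives the factor $O(1+\ln M)$. ■

## IV. Worst-Case Examples

We now show that the orders in Theorems 2 and 3 cannot be improved. The examples have laminar windows and no nonPHEV demand. If PHEVs must be attached to leaves, those at an inner node can be moved to a new leaf below it, which does not lower the price.

### A. Tight Power Limits

*Theorem 4:* For every $N$, there is a radial instance with $N$ slots and
$$\hat\rho\ge\tfrac12\big(\lfloor\sqrt{\log_2N}\rfloor-1\big).$$

*Proof:* Let $K=\lfloor\sqrt{\log_2N}\rfloor$, and use only the first $N_0=2^{K^2}$ slots. They form the block of generation 0. Split each block of generation $\gamma<K$ into $2^K$ equal blocks of generation $\gamma+1$. The blocks of generation $K$ are single slots.

List the blocks $J_0,J_1,\dots,J_n$ in depth-first order, each before its sub-blocks. Toss a fair coin for each of $J_1,\dots,J_n$ in turn. A block is *alive* if all coins of blocks containing it, including its own, show heads. A block of generation $\gamma$ is alive with probability $2^{-\gamma}$.

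The grid is the binary tree of outcomes. A node $v$ at depth $x$ records the first $x$ tosses and has probability $\pi_v=2^{-x}$. For a block $J$, let $f(J)$ be the largest index of a block contained in $J$. At every node $v$ of depth $f(J)$ at which $J$ is alive, attach a PHEV with window $J$, maximum power $\pi_v$, and laxity $2^{-K}|J|$.

We first show that $c_v\le2\pi_v$. Let $v$ have depth $x$. The PHEVs of $F_v$ with window $J$ have total maximum power $\pi_v\Pr(J\text{ alive}\mid v)$ if $f(J)\ge x$, and there are none otherwise. A block with $f(J)\ge x$ either contains $J_x$ or has index greater than $x$.

Let each PHEV whose window strictly contains $J_x$ idle during the next-generation block that contains $J_x$, and charge at full power elsewhere. This uses exactly its laxity. Let all other PHEVs charge uniformly. In any slot, at most one of the windows containing $J_x$ is charging, and it draws at most $\pi_v$. The blocks of index greater than $x$ that contain the slot are nested. The $m$th largest of them is alive with conditional probability at most $2^{-m}$, so together they draw at most $\pi_v$. Property 2 gives $c_v\le2\pi_v$.

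For $v$ at depth $x$, let $S_v=J_x$ if $J_x$ is a single slot that is alive at $v$, and $S_v=\emptyset$ otherwise. This is a cut, and
$$\sum_vc_v|S_v|\le2N_02^{-K}.$$
For a PHEV with window $J$, the set $U_i\cap J$ consists of the alive slots of $J$. Their expected number is $2^{-K}|J|$, and there are none unless $J$ is alive. By (1), the PHEVs with a window $J$ of generation $\gamma$ therefore have total forced energy at least $2^{-K}|J|(1-2^{-\gamma})$. Summing over all blocks,
$$\sum_ig_i(U_i)\ge N_02^{-K}\sum_{\gamma=0}^K(1-2^{-\gamma})\ge(K-1)N_02^{-K}.$$
Lemma 1 gives $\hat\rho\ge(K-1)/2$. ■

### B. Loose Power Limits

In the next example, every transformer can be made perfectly flat when it is considered alone. Let $\mathcal H_d=1+\frac12+\dots+\frac1d$.

*Theorem 5:* For every $d\ge2$, there is a radial instance with $d$ levels, loose loads, and laminar windows in which every $L_v^\star$ is constant and
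$$\hat\rho>\mathcal H_d-1 .$$
It has at most $2^{d^3}$ slots, and each node has at most $2^{d^3}$ children.

*Proof:* Let $A=d!$ and $N=A^{d-1}$. Write the slots in base $A$ as $(t_{d-1},\dots,t_1)$. A *$j$-block* is the set of slots with given digits $t_{d-1},\dots,t_j$. Thus a 1-block is a slot, and the $d$-block is the whole horizon.

The root has level 1. A node $v$ of level $r$ carries digit sets $Z_m^v$, for $r\le m\le d-1$, of sizes
$$|Z_m^v|=A\,\frac{m-r+1}{m-r+2}.$$
The sets of the root are arbitrary. If $r<d$, arrange each $Z_m^v$ with $m>r$ on a circle. A child $u$ is specified by choosing, for every such $m$, one of the $|Z_m^v|$ arcs of the required size as $Z_m^u$. There is one child for each combination, and a single child when $r=d-1$. The size bounds follow from $A\le2^{d^2}$.

For $r\le j\le d$, let $\Omega_j^v$ be the set of slots with $t_m\in Z_m^v$ for all $m\ge j$. It is a union of $j$-blocks, and
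$$\Omega_r^v\subseteq\dots\subseteq\Omega_d^v,\qquad |\Omega_j^v|=N\,\frac{j-r+1}{d-r+1}.$$
Let $\pi_v$ be the probability that a uniform random descent from the root reaches $v$, and put $\phi_v=\pi_v/|\Omega_r^v|$. For each $r$-block in $\Omega_r^v$, attach to $v$ a PHEV with that window, average power $\phi_v$, and maximum power $d\phi_v$. The PHEVs attached at each level need total energy 1.

For $j>r$, each slot of $\Omega_j^v$ belongs to $\Omega_j^u$ for the same fraction $|\Omega_j^u|/|\Omega_j^v|$ of the children $u$. By induction from level $j$ upward, the level-$j$ PHEVs of $F_v$ have their windows in $\Omega_j^v$, and in each slot of this set their total average power is
$$\frac{\pi_v}{|\Omega_j^v|}=\frac{\phi_v}{j-r+1}. \tag{11}$$
Let them charge uniformly on the part of their windows outside $\Omega_{j-1}^v$, with $\Omega_{r-1}^v=\emptyset$. This part is a fraction $1/(j-r+1)$ of each window, so the power limits are respected. By (11), the total load is $\phi_v$ in every slot. Hence $L_v^\star$ is constant and $c_v=\phi_v$.

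Let $S_v$ consist of the slots of $\Omega_r^v$ that lie in no $S_u$ with $u$ a proper ancestor of $v$. This is a cut, and $I_i\subseteq U_i$ for every PHEV. Let $z_r$ be the sum of $c_v|S_v|$ over level $r$. Lemma 1 gives
$$d\le\hat\rho\sum_{r=1}^dz_r .$$
Each window is partitioned by the sets $S_v$ of the nodes serving it. Counting the energy of level $j$ by means of (11) yields
$$\sum_{r=1}^j\frac{z_r}{j-r+1}=1,\qquad j=1,\dots,d .$$
Since $\sum_{m\ge1}\xi^{m-1}/m=-\ln(1-\xi)/\xi$, these equations say that $z_r$ is the coefficient of $\xi^{r-1}$ in
$$\frac1{1-\xi}\cdot\frac{\xi}{-\ln(1-\xi)}=\int_0^1(1-\xi)^{s-1}\,ds .$$
So $\sum_rz_r$ is the coefficient of $\xi^{d-1}$ in $\int_0^1(1-\xi)^{s-2}ds$. Therefore
$$\sum_{r=1}^dz_r=d\int_0^1\prod_{m=2}^d\Big(1-\frac sm\Big)ds\le d\int_0^1e^{-s(\mathcal H_d-1)}ds<\frac d{\mathcal H_d-1},$$
which proves the theorem. ■

Together with Corollary 1, this shows that the worst peak price for laminar windows and $d$ levels is $(1+o(1))\ln d$.

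*Corollary 2:* For every $N$, some radial instance with loose loads has $\hat\rho\ge\frac13\ln\log_2N-1$. On every radial grid of Strahler number $h$, some instance with a sufficiently long horizon has $\hat\rho\ge\frac14\ln h-1$.

*Proof:* Use $\mathcal H_d>\ln(d+1)$. Both claims are trivial when the value of $d$ chosen below is 1. For the first, take $d=\lfloor(\log_2N)^{1/3}\rfloor$ and leave the extra slots unused.

For the second, take $d=\lfloor h^{1/4}\rfloor$. A node of order at least $x+1$ has two incomparable descendants of order at least $x$. Hence a node of order at least $x+d^3$ has $2^{d^3}$ pairwise incomparable descendants of order at least $x$. Since $h\ge1+(d-1)d^3$, the tree of Theorem 5 embeds in the grid with ancestry and incomparability preserved. Attach the PHEVs to the images of their nodes. These images serve the same loads as before, and the other nodes only add constraints. ■

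### C. Role of the Assumptions

*Remark 2:* Theorem 3 fails if the sets $F_v$ need not come from a tree. Let $N$ be a power of two, and take one PHEV of average power 1 and maximum power 2 for each dyadic interval. For each slot $k$, let one transformer serve the PHEVs whose windows contain $k$. Its own optimal peak is at most 2, since each window longer than one slot can use its half that avoids $k$. The total energy is $N(1+\log_2N)$, so some slot $k$ carries at least $1+\log_2N$. All of this passes through transformer $k$. Hence $\hat\rho\ge(1+\log_2N)/2$.

*Remark 3:* Windows must be intervals. Take $m^2$ PHEVs of unit energy and unit maximum power, each on its own LVT below one HVT. Let each be available in one private slot and in $m$ common slots. The optimal peaks are $1/(m+1)$ at the LVTs and at most 1 at the HVT. If $\hat\rho\le(m+1)/2$, at least half of the energy falls in the common slots. Hence $\hat\rho\ge m/2$, which is of order $\sqrt N$ with only two levels.

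## V. Conclusion

The transformers of a radial grid cannot in general all have their flattest load curves, but the conflict between them grows slowly. For nonnegative loads with known windows, the worst-case price is $\Theta(\sqrt{\log N})$ in the number of slots, and $\Theta(\log\log N)$ when the power limits are loose. On each fixed grid it is $\Theta(1+\log h)$, and independent water-filling computations attain this order.

The bounds in $N$ and in $h$ are each tight when the other parameter is unrestricted; we have not determined the joint dependence. The constants in the upper bounds are not optimized, and the worst-case grids are very large, so the results describe growth rates and not the margins of typical feeders. Local generation, voltage constraints, and a decentralized algorithm attaining Theorem 3 remain to be studied.
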